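# A Short Proof of the Information Cost of Manipulation-Resistance

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recommender system is $(n,c)$-robust if no random noise attack by $n$ sybils raises its expected total squared error by more than $c$. Resnick and Sami showed that, in the worst case, such a system must lose $\Omega(\log\frac nc)$ units of information per genuine rater. We give a short, self-contained proof in their model, under their premise that an identifier does not reveal whether a rater is genuine. Repeated use of robustness hides each genuine rater among about $n/(4c)$ random guessers at constant cost per rater. One second-moment calculation then bounds the cost of finding her. The resulting loss is at least $\frac14\log\frac{n}{81c}$ per rater, which implies the original bound with its constants.

**Categories and Subject Descriptors:** I.2.6 [Computing Methodologies]: Artificial Intelligence—Learning

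**General Terms:** Theory, Reliability

**Keywords:** Recommender systems, sybil attacks, information loss, lower bounds

## 1. INTRODUCTION

A recommender system that accepts ratings from anyone must decide how far to believe a newcomer. If it believes newcomers readily, an attacker can steer it with fake identities, or *sybils*. If it makes them earn its trust, as the Influence Limiter [7] does, it wastes the early ratings of honest people.

Resnick and Sami [8] showed that some waste is necessary. Their main theorem says that a recommender which holds the damage from $n$ sybils to $c$ must, on a suitable instance, lose $\Omega(\log\frac nc)$ units of information from each of $n$ genuine raters. Their proof defines a rater's *influence* and uses six lemmas to relate it to damage and loss and to bound its growth. This gives a theorem for one sybil. They then outline an extension to $n$ sybils, which divides the damage budget among the raters and appeals to convexity.

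Must a proof keep track of influence and of each sybil's share of the damage? It need not. A sybil who flips coins looks exactly like an honest rater who knows nothing. An instance that has been attacked in this way is therefore itself an honest instance, and can be attacked again. After $K-1$ attacks, each of the $n$ informed raters is hidden in a group of $K$, and the loss has grown by at most $(K-1)c$. Any recommender, robust or not, loses about $\frac14\log K$ while searching one such group. Taking $K$ near $n/(4c)$ finishes the proof.

We prove one lemma for each half of this argument. They handle all $n$ at once and use no outside results. As in [8], errors are measured by squared loss, and the recommender cannot recognize a genuine rater by her identifier.

## 2. THE MODEL

This section recalls the model of [8]. Logarithms are natural, and a *fair sign* is a uniformly random element of $\{-1,+1\}$.

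### 2.1 Ratings, Predictions and Scores

An *information structure* $\mathcal P$ has finitely many items, whose states are drawn independently from a common distribution. An item's state determines its label $y$, which is $+1$ if the target user likes the item and $-1$ otherwise. Each genuine rater has a *type*, a function from states to signals, and rates an item by reporting her signal. A fixed *rater sequence* of distinct (rater, item) pairs says who rates what, and when.

An item's label is revealed just after its last rating; unrated items may be labeled at the end. Immediately beforehand, the recommender $R$ predicts a probability $q$ that $y=+1$, and its error is $(\frac{1+y}2-q)^2$. It sees the ratings and labels so far, with their rater and item identifiers. It does not see states or types. The *ideal recommender* knows who is genuine and knows their types. It predicts the conditional probability $q^*$ of $y=+1$ given the genuine ratings.

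### 2.2 Random Noise Attacks

An *$n$-sybil random noise attack* $A$ creates $n$ new identities, assigns a type to each, and inserts their ratings anywhere in the sequence. To rate an item, a sybil draws a fresh state from the item's conditional distribution given the earlier genuine ratings. It then reports its type's signal in that state.

DEFINITION 1. *A recommender $R$ is **$(n,c)$-robust** if, on every information structure, every $n$-sybil random noise attack increases the expected total error of $R$ by at most $c$.*

DEFINITION 2. *The **information loss** $IL(R,\mathcal P,A)$ is the expected total error of $R$ on $\mathcal P$ under attack $A$, minus that of the ideal recommender.*

## 3. THE LOWER BOUND ON INFORMATION LOSS

We first show that adding guessers costs a robust recommender little, and then that a crowd of guessers costs every recommender a great deal. Throughout, fix a recommender $R$, an integer $n\ge1$, and reals $c>0$ and $b\in(0,\frac12)$. Put

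$$K=\Big\lceil\frac n{4c}\Big\rceil,\qquad T=\frac{\log K}{4b^2},\qquad m=\lceil T\rceil .$$

### 3.1 Adding guessers

DEFINITION 3. *A **panel** is a finite set of items and a rater sequence with $n$ **informed** raters, who rate disjoint sets of items, and any number of **guessers**. Each label and each rating by a guesser is a fair sign. An informed rating is a sign that agrees with the item's label with probability $\frac12+b$. All these random choices are independent.*

A panel $S$ is an information structure in which everyone is genuine. An item's state lists its label, an informed signal, and one fair sign for each guesser. Each rater's type reads the appropriate coordinate. We write $IL(S)$ for the information loss of $R$ on $S$ with no attack.

The ideal prediction is $q^*=\frac12+bx$ on an item with informed rating $x$, and $q^*=\frac12$ on every other item. This is the conditional mean of $\frac{1+y}2$ given everything $R$ has seen. Expanding the square therefore gives

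$$IL(S)=\sum_{\text{items }i}E\,(q_i-q_i^*)^2. \tag{1}$$

LEMMA 1. *Let the panel $S'$ be obtained from a panel $S$ by inserting the ratings of $n$ new guessers. If $R$ is $(n,c)$-robust, then $IL(S')\le IL(S)+c$.*

PROOF. Realize $S$ on the state space of $S'$, so that $n$ of the fair signs are read by nobody. Attack it with $n$ sybils that have the identifiers, types and positions of the new guessers.¹ These $n$ coordinates are independent of the genuine ratings, so the sybils report fresh fair signs. The ratings and labels thus have the same joint law as in $S'$. By robustness, the expected error of $R$ on $S'$ exceeds that on $S$ by at most $c$. The ideal error is the same on both. □

¹ If one requires each sybil's type to belong to some genuine rater, add genuine raters of these types who rate nothing.

### 3.2 Finding an informed rater in a crowd

The argument of [8, Section 3.1] takes as a premise that the recommender cannot tell in advance whether a new rater is genuine. We make this precise by drawing identifiers at random. A panel has *random identifiers* if its $j$th informed rater is named $(j,k_j)$, where $k_1,\dots,k_n$ are independent and uniform on $\{1,\dots,K\}$, and no guesser has a name of this form. Information loss then includes the average over this draw. If renaming raters does not affect $R$, the draw changes nothing, and our bounds hold for any fixed identifiers.

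Given a panel $S$ with random identifiers, form its *crowd* $S^+$ as follows. Replace each rating by the $j$th informed rater with $K$ consecutive ratings of the same item, by $(j,1),\dots,(j,K)$ in that order. Rater $(j,k_j)$ is still informed, and the other $K-1$ are new guessers. The rater sequence of $S^+$ does not depend on $k_1,\dots,k_n$.

LEMMA 2. *In $S^+$, consider an item rated by the $j$th informed rater, and suppose that exactly $t$ of her items are labeled before it. For any recommender, the prediction on this item satisfies*

$$E\,(q-q^*)^2\ \ge\ b^2\Big(1-\frac{e^{2b^2t}}{\sqrt K}\Big).$$

PROOF. Fix the identifiers of the other informed raters, and any random bits used by $R$. Write $q=\frac12+f$, where $f$ is a function of the history seen so far. Let $x_k$ be the rating of this item by $(j,k)$. Let $E_k$ denote expectation given $k_j=k$, and let $E_0$ denote expectation when all of $(j,1),\dots,(j,K)$ are guessers.

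Ratings of items not yet labeled are independent fair signs in all these cases. The likelihood ratio of the history in case $k$ to case $0$ is therefore

$$g_k=\prod_{s=1}^t(1+2b\,x_{k,s}\,y_s),$$

where $y_s$ is the label of the $s$th earlier item and $x_{k,s}$ is its rating by $(j,k)$. Put

$$G=\frac1K\sum_{k=1}^K g_k,\qquad Z=\frac1K\sum_{k=1}^K g_kx_k .$$

Then $E_0G=1$ and $G\ge|Z|$. The latter gives

$$Gf^2-2bZf\ \ge\ |Z|\,(f^2-2b|f|)\ \ge\ -b^2|Z|,$$

and so

$$E\,(q-q^*)^2=\frac1K\sum_{k=1}^K E_k(f-bx_k)^2=E_0\big[Gf^2-2bZf+b^2G\big]\ \ge\ b^2\,(1-E_0|Z|).$$

In case $0$, the $x_k$ are independent fair signs, independent of $(g_1,\dots,g_K)$, so the cross terms in $Z^2$ have mean zero. Also, the $t$ factors of each $g_k$ are independent, with mean square $1+4b^2$. Hence

$$(E_0|Z|)^2\ \le\ E_0Z^2=\frac{(1+4b^2)^t}K\ \le\ \frac{e^{4b^2t}}K. \qquad\square$$

### 3.3 Total information loss

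THEOREM 3. *Let $S$ be a panel with random identifiers in which each informed rater rates at least $m$ items. If $R$ is $(n,c)$-robust, then*

$$IL(S)\ \ge\ \frac n4\log\frac n{81c}.$$

PROOF. The bound in Lemma 2 decreases in $t$ and reaches zero at $t=T$. Its sum over $t=0,\dots,m-1$ is therefore at least its integral over $[0,T]$. All other terms of (1) are nonnegative, so

$$IL(S^+)\ \ge\ n\int_0^Tb^2\Big(1-\frac{e^{2b^2t}}{\sqrt K}\Big)dt\ \ge\ n\Big(\frac{\log K}4-\frac12\Big).$$

For each choice of identifiers, $S^+$ is obtained from $S$ by inserting $K-1$ batches of $n$ guessers. Apply Lemma 1 to each batch and average over the identifiers:

$$IL(S^+)\ \le\ IL(S)+(K-1)c\ \le\ IL(S)+\frac n4 .$$

Thus $IL(S)\ge\frac n4(\log K-3)\ge\frac n4\log\frac n{4e^3c}$, and $4e^3<81$. □

The instance of [8] is a special case. Its structure $\mathcal P(b,n)$ has four states, recording a label and an informed signal, and $n$ informed raters who each rate their own block of items. In the attack $A(b,n)$, each of $n$ sybils poses as the informed type and rates a further block that nobody else rates. The attacker interleaves the blocks by tossing coins. The block length is ours to choose, and we take it to be $m$.

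COROLLARY 4 (Resnick and Sami [8, Theorem 9]).² *For each $b\in(0,\frac12)$, with random identifiers for the genuine raters, every $(n,c)$-robust recommender $R$ has*

$$IL\big(R,\mathcal P(b,n),A(b,n)\big)\ \ge\ n\,\frac{\log\frac nc+\log\frac{b^2}{32}}{32}.$$

PROOF. Condition on the order of the blocks. The sybils' items have no genuine ratings, so the sybils report independent fair signs. The ratings, labels and ideal predictions are then those of a panel with $n$ guessers. By (1) and Theorem 3, the loss is at least $\max\{0,\frac n4\log\frac n{81c}\}$. This is at least the stated bound, because $\frac{b^2}{32}<\frac1{128}<\frac1{81}$. □

² The author's version of [8] prints $\log\frac cn$ in this statement. Its abstract, and the substitution $d=c/n$ in its proof, show that $\log\frac nc$ is meant.

**Remark:** The case $n=1$ is the one-sybil bound [8, Theorem 8]. Theorem 3 also applies to a panel with no guessers, so the loss is incurred even when no attacker appears.

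## 4. DISCUSSION AND FUTURE WORK

One calculation is shared with the original proof: the likelihood ratio $g_k$ and its second moment appear in [8, Lemma 6]. The saving comes from how robustness is used. Definition 1 limits only the *net* damage over all items. The original argument turns this into a limit on each sybil's influence on each item. Along the way it takes the recommender to predict $\frac12$ on unrated items, to respond symmetrically to the two ratings, and to make no offsetting gains elsewhere. Lemma 1 compares total errors directly and needs none of these steps.

In exchange, we invoke robustness on a sequence of structures, some of which contain honest but uninformative raters. The definition in [8] covers all of them. Our argument bypasses the intermediate theorem on influence growth [8, Theorem 7], and we do not treat the alternative loss functions and robustness notions discussed in that paper.

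Theorem 3 raises the leading constant from $\frac1{32}$ to $\frac14$ and removes the dependence on $b$. A weakly informed rater incurs the same lower bound as a well-informed one, spread over more items. The crowd construction cannot raise the constant above $\frac12$, since under squared loss one can predict within $\frac12\log K$ of the best of $K$ experts [2, 5]. We leave open the best constant for robust recommenders.

## 5. OTHER RELATED WORK

Resnick and Sami remark that the asymptotic form of their influence bound also follows from sample-size bounds for hypothesis testing [8, Section 3.1]. That route replaces their covariance estimate with a cited theorem, and it still needs the passages from damage to influence, from influence to loss, and from one sybil to $n$. Their letter [9] summarizes [7] and [8]. We know of no other proof of the theorem.

Both of our lemmas use familiar techniques. Iterating a guarantee along a chain of neighboring inputs is the group privacy argument of differential privacy [3]. Lemma 2 is a version of the logarithmic lower bound for prediction with expert advice [2, 5]. Planting one biased source among fair ones, and comparing with the case where all are fair, is used for bandits by Auer *et al.* [1]. Bounding the second moment of averaged likelihood ratios is standard in minimax testing [6]. What is new here is the reduction of $(n,c)$-robustness to this planted problem.

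Yu *et al.* [11] prove a loss bound logarithmic in the number of identities, in a model that counts bad recommendations. Gilbert, Liu and Yu [4] extend that bound, and they also use chains of neighboring voting patterns to prove lower bounds for private recommenders. Van Roy and Yan [10] bound the distortion that manipulated data can cause in a class of collaborative filtering algorithms. These results concern models different from the one studied here.

## 6. CONCLUSION

For an $(n,c)$-robust recommender, each batch of $n$ random guessers adds at most $c$ to the expected error. It must therefore do nearly as badly on informed raters who stand alone as on informed raters who are each hidden among about $n/(4c)$ guessers. The logarithmic loss in the theorem of Resnick and Sami is the cost of searching those crowds.
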